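\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Rev}{\mathcal{R}}
\newcommand{\Rdc}{\Rev_{\rm dc}}
\newcommand{\rk}{r_{\kappa}}
\newcommand{\Om}{\Omega}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Mart}{\mathcal{M}}
\newcommand{\Sq}{\mathcal{S}}
\newcommand{\ee}{\mathrm{e}}

\begin{document}

\begin{frontmatter}

\title{Bayesian communities from growth alone, and their absence in the
Barab\'asi--Albert model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A network model has a finite Ramsey community number $\rk$ if, once it is large
enough, a block model describes it better than a model without blocks.
Simulations have suggested that this requires local structure. We decide when
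$\rk$ is finite for linear preferential attachment, in its Bollob\'as--Riordan
form with $m\ge2$ edges per node, under the degree-corrected Bayesian evidence
$\Rev$ summed over partitions. For every degree exponent $\gamma\neq3$,
$\ln\Rev$ grows at least linearly in the size $n$ with high probability,
although the graph is locally a tree. At $\gamma=3$, the Barab\'asi--Albert
model, $\Rev$ is bounded by $n^{-1/2}$ times a martingale and tends to zero
almost surely. Thus $\rk$ is infinite exactly at $\gamma=3$. This holds for two
blocks, for a Poisson prior on their number, and for a uniform prior up to a
small multiple of $\sqrt n$. We also prove two deterministic theorems for any
network that adds $m\ge2$ permanent edges with each node. If it remains unsplit
as it grows, its percolation susceptibility must diverge at every bond
probability, and its degrees must be heavy tailed, with
$3\le\gamma\le3+2/(m-1)$ if they follow a power law.
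\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Can a network keep growing and never acquire communities? The question needs a
test that does not mistake noise for structure, and stochastic block models
provide one~\cite{holland1983,karrer2011,peixoto2017}. One compares the
probability of the graph with and without blocks,
\begin{equation}
  \Rev=\frac{P(G\mid\text{blocks})}{P(G\mid\text{no blocks})},
  \qquad P(\text{split})=\frac{\Rev}{1+\Rev},
  \label{eq:R}
\end{equation}
and calls the graph split when $P(\text{split})$ reaches a chosen certainty
$q\in(0,1)$. Vazquez named the size at which this happens the \emph{Ramsey
community number}~\cite{vazquez2025}. We ask that detection persist, and for an
error rate $\xi\in(0,1)$ we put
\begin{equation}
  \rk=\min\big\{N:\ \Prob\,[G_n\text{ is split}]\ge1-\xi
  \ \text{ for all } n\ge N\big\}.
  \label{eq:rk}
\end{equation}
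The crossing has been computed for prescribed cuts of
rings~\cite{vazquezring}, of the pseudofractal web~\cite{vazquezweb}, and of
the diamond lattice~\cite{vazquezrg}. On the diamond, the block statistics
follow a linear renormalization-group (RG) map, and Ref.~\cite{vazquezrg} asks
how much of that picture remains in disordered networks.

For randomly grown networks our knowledge of $\rk$ comes from
simulations~\cite{vazquez2025,vazquezbook}. Local growth rules gave a finite
$\rk$, while the Barab\'asi--Albert (BA) model~\cite{ba1999} did not.
Preferential attachment with an adjustable degree exponent~\cite{dms2000} gave
communities for $\gamma\le2.6$ and resembled the BA model at the larger
exponents tried. These findings led to the proposal that local structure is
necessary for communities to emerge. The closest rigorous results concern the
modularity and expansion of the BA graph~\cite{opr2017,rs2025,mrss2026}. They
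do not decide Eq.~\eqref{eq:R}, since sparse random graphs also have positive
modularity. It is known, too, that growth leaves a dense core of old
nodes~\cite{callaway2001} and that node age can influence community
detection~\cite{medo2019}. Whether such a core pays for the cost of describing
it is the issue here.

In this work we settle the question for the whole linear preferential
attachment family with $m\ge2$ edges per node, as defined in
Sec.~\ref{sec:model}. We use the degree-corrected evidence of
Ref.~\cite{vazquezrg}, summed over partitions with the priors of
Sec.~\ref{sec:evidence}. Under this rule $\rk$ is finite for every
$\gamma\ne3$ and infinite at $\gamma=3$ (Theorem~\ref{thm:main}). The absence
of communities in the BA model is therefore real, but it is not explained by a
lack of locality. Any change of the exponent produces communities, in graphs
that are still locally trees.

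Three results lead to this conclusion. First, a growing network can avoid a
split only if its degrees lie in a scale-free window, which closes on
$\gamma=3$ as $m$ increases (Sec.~\ref{sec:window}). Second, BA growth has an
exact martingale for every labeling and every matrix of block affinities, and
a mixture of these martingales bounds the evidence of all partitions at once
(Sec.~\ref{sec:ba}). Third, every growing network with $m\ge2$ and bounded
percolation susceptibility is eventually split (Sec.~\ref{sec:perc}). The
first and third results assume nothing about how new nodes choose their
neighbors.

\section{Growing networks}
\label{sec:model}

A \emph{growing network} with $m$ edges per node is a sequence of multigraphs
$G_1\subset G_2\subset\cdots$ in which $G_n$ is obtained by adding node $n$
and $m$ edges from it to nodes of $[n]=\{1,\dots,n\}$. The graph $G_n$ has
$M=mn$ edges, and a loop adds two to the degree. For a set $S$ of nodes let
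$e(S)$ be the number of edges inside $S$ and $\kappa(S)$ its degree sum in
$G_n$. Since each edge arrives with one of its endpoints,
\begin{equation}
  e(S)\le m|S|\le\kappa(S),\qquad e([t])=mt .
  \label{eq:growth}
\end{equation}

\emph{Preferential attachment} with weight degree${}+\delta$, where
$\delta>-m$, is the following random growing network~\cite{br2004,hofstad2017}.
Put $\eta=\delta/m$. At step $j=1,2,\dots$ a subnode $j$ is born with weight
$1+\eta$. Edge $j$ joins it to a subnode $i\le j$ chosen with probability
proportional to weight, and the weight of $i$ then increases by one. The total
weight at the moment of this choice is
\begin{equation}
  \Lambda_j=(2+\eta)j-1 .
\end{equation}
Subnodes $m(v-1)+1,\dots,mv$ are merged into node $v$. The degree exponent is
$\gamma=3+\eta$, and we write
\begin{equation}
  a=\frac1{2+\eta}=\frac1{\gamma-1},
  \qquad\text{so that}\qquad 1+\frac1{\Lambda_j}=\frac{j}{j-a}.
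  \label{eq:a}
\end{equation}
By the BA model we always mean the case $\delta=0$, which is the definition of
Bollob\'as and Riordan.

We use one external theorem about this model. For every $\delta>-m$, $G_n$
converges locally in probability to a random tree, the P\'olya point
tree~\cite[Theorem~1.5, model (A)]{ghhr}. In particular, the average over nodes
of a bounded function of the ball of fixed radius around the node converges in
probability to a constant.

\section{Bayesian evidence for a split}
\label{sec:evidence}

Let $g:[n]\to[K]$ be a labeling with nonempty blocks of sizes $n_r$, degree
sums $\kappa_r$, and edge counts $e_{rs}$. The configuration-model expectations
are $\Om_{rr}=\kappa_r^2/4M$ and $\Om_{rs}=\kappa_r\kappa_s/2M$ for $r\neq s$.
They sum to $M$. Each affinity $\omega_{rs}$ has the Gamma prior
$f(\omega)=\alpha^\alpha\omega^{\alpha-1}\ee^{-\alpha\omega}/\Gamma(\alpha)$,
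with $\alpha>0$ fixed. The degree-corrected evidence of
Refs.~\cite{vazquezweb,vazquezrg} is
\begin{equation}
  \Rdc(g)=\frac{\prod_{r\le s}Z(e_{rs},\Om_{rs})}{Z(M,M)},
  \qquad
  Z(e,\Om)=\int_0^\infty\omega^{e}\ee^{-\omega\Om}f(\omega)\,d\omega .
  \label{eq:dc}
\end{equation}
Those works evaluate $\Rdc$ on a cut supplied by the construction. When no cut
is supplied, the partition is an unknown of the model and needs a prior. We
take the standard one~\cite{peixoto2017}, uniform over block sizes and then
over labelings with those sizes:
\begin{equation}
  P_K(g)=\binom{n-1}{K-1}^{-1}\frac{\prod_r n_r!}{n!},\quad
  \Rev_K=\sum_gP_K(g)\Rdc(g),\quad
  \Rev=\sum_{K=2}^nw_K\Rev_K .
  \label{eq:full}
\end{equation}
These quantities do not depend on the numbering of the nodes, so the detector
is not told their ages.

The weights $w_K\ge0$ have sum at most one and may depend on $n$. We assume
throughout that $nw_2$ is bounded away from zero, and that either
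\begin{equation}
  w_K\le\frac{A^K}{K!}\ \text{ for a constant }A,
  \qquad\text{or}\qquad
  w_K=0\ \text{ for }K>\max\Big\{2,\tfrac1{60}\sqrt{M/\alpha}\Big\}.
  \label{eq:weights}
\end{equation}
The first case includes the two-block rule and Poisson priors. The second
reaches the order $\sqrt n$ of the resolution limit of nonhierarchical block
models~\cite{peixoto2013}. Condition~\eqref{eq:weights} is used only for the BA
model. Below, $c$ and $C$ are positive constants that depend only on the fixed
parameters.

All our lower bounds start from one inequality. Fix a symmetric $2\times2$
matrix $\omega$ with positive entries, and restrict each integral in the
numerator of Eq.~\eqref{eq:dc} to $[\omega_{rs},\omega_{rs}+1/M]$. Since
$\Om_{rs}\le M$ and $Z(M,M)\le\ee^{-M}$, every bipartition satisfies
\begin{equation}
  \Rdc(g)\ge cM^{-3}\prod_{r\le s}\omega_{rs}^{\,e_{rs}}
  \ee^{-(\omega_{rs}-1)\Om_{rs}},
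  \label{eq:lower}
\end{equation}
with $c=c(\omega,\alpha)$. The choice $\omega\equiv1$ shows that
$\ln\Rev_2\ge-C\ln n$ for every growing network and all $n\ge2$.

\section{The renormalization-group flow of the age cut}
\label{sec:rg}

The self-similar cut of a growing network is the cut by age. Let block~1 be
the first $t=\lfloor\varepsilon n\rfloor$ nodes, with $0<\varepsilon<1$. In
preferential attachment, let $X_j$ be their total weight after step $j\ge mt$.
Then $X_{mt}=(2+\eta)mt$, and step $j$ adds one with probability
$X_{j-1}/\Lambda_j$. By Eq.~\eqref{eq:a},
\begin{equation}
  X_j\prod_{i=mt+1}^{j}\frac{i-a}{i}
\end{equation}
is a martingale. Its increments are bounded by one, so its variance at $j=M$
is at most $M$, while the product tends to $\varepsilon^a$. Since
$\kappa_1=X_M-\eta mt$, we obtain, in probability,
\begin{equation}
  \frac{\kappa_1}{2M}\longrightarrow
  p(\varepsilon)=\Big(1+\frac\eta2\Big)\varepsilon^{1-a}
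  -\frac\eta2\,\varepsilon .
  \label{eq:share}
\end{equation}

Thus a linear map of the kind found in Ref.~\cite{vazquezrg} holds on average.
Doubling the network multiplies $(e_{11},X,M)$ asymptotically by $(1,2^a,2)$.
The density of the old block relative to the null is
\begin{equation}
  u_{\rm in}=\frac{e_{11}}{\Om_{11}}\longrightarrow
  \frac{\varepsilon}{p(\varepsilon)^2}\asymp\varepsilon^{2a-1}.
  \label{eq:uin}
\end{equation}
As $\varepsilon\to0$ it flows to zero for $\gamma<3$ and to infinity for
$\gamma>3$. At $\gamma=3$ it equals one at every scale, in agreement with the
vanishing modularity of the age cut noted in Ref.~\cite{opr2017}. This singles
out the BA point, but proves neither half of the result. Away from $\gamma=3$
the gain must still exceed the label cost, and at $\gamma=3$ all other
partitions must be excluded.

\section{The scale-free window}
\label{sec:window}

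A single cut already constrains every growing network. Let $h_n(\varepsilon)$
be the fraction of the total degree of $G_n$ held by its
$\lfloor\varepsilon n\rfloor$ nodes of highest degree.

\begin{theorem}
\label{thm:window}
Consider any growing network with $m$ edges per node, and a sequence of sizes
along which $\limsup n^{-1}\ln\Rev_2\le0$. For each $\varepsilon\in(0,1)$,
every limit point $h$ of $h_n(\varepsilon)$ along that sequence satisfies
\begin{equation}
  \Big(\frac\varepsilon\ee\Big)^{1+1/m}\le h^2\le
  2\varepsilon\Big[\ln2+\frac1m\ln\frac\ee\varepsilon\Big].
  \label{eq:window}
\end{equation}
\end{theorem}

\noindent\emph{Proof.}
Let block~1 be a set $S$ of $t=\lfloor\varepsilon n\rfloor$ nodes, and put
$p=\kappa(S)/2M$. Its label prior is at least $n^{-1}(t/\ee n)^t$. Apply
Eq.~\eqref{eq:lower} with $\omega_{11}=z$ and $\omega_{12}=\omega_{22}=1$:
\begin{equation}
  \frac{\ln\Rev_2}{M}\ge\frac{e(S)}M\ln z-(z-1)p^2
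  -\frac\varepsilon m\ln\frac\ee\varepsilon-o(1).
\end{equation}
For $z=1/2$ and any $S$, the bound $e(S)\le mt$ gives
\begin{equation}
  \frac{\ln\Rev_2}{M}\ge\frac{p^2}2-\varepsilon\ln2
  -\frac\varepsilon m\ln\frac\ee\varepsilon-o(1).
  \label{eq:sparse}
\end{equation}
Taking the nodes of highest degree proves the upper bound. For $S=[t]$ we have
$e(S)=mt$, and $z=\ee(\ee/\varepsilon)^{1/m}$ gives
\begin{equation}
  \frac{\ln\Rev_2}{M}\ge\varepsilon-\ee(\ee/\varepsilon)^{1/m}p^2-o(1).
  \label{eq:dense}
\end{equation}
Since $p\le h_n(\varepsilon)$, this proves the lower bound. $\square$

\medskip
Suppose the degrees follow a power law of exponent $\gamma$, in the sense that
$\lim_nh_n(\varepsilon)=\varepsilon^{(\gamma-2)/(\gamma-1)+o(1)}$ as
$\varepsilon\to0$. For $m\ge2$, Eq.~\eqref{eq:window} then forces
\begin{equation}
  3\le\gamma\le3+\frac2{m-1}.
  \label{eq:gammawindow}
\end{equation}
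With lighter tails, the old nodes share more edges than their degrees explain.
With heavier tails, the null expects more edges among the hubs than growth can
supply.

\section{The evidence at the Barab\'asi--Albert point}
\label{sec:ba}

We now show that the window is not empty.

\begin{theorem}
\label{thm:ba}
In the BA model with $m\ge1$, there are nonnegative martingales $\Mart_K(n)$
of mean one such that, for all $2\le K\le n$,
\begin{equation}
  \Rev_K(G_n)\le C_\alpha\sqrt M
  \Big(\frac{208\,\alpha K^2}{M}\Big)^{K/2}\Mart_K(n).
  \label{eq:RK}
\end{equation}
Under condition~\eqref{eq:weights}, the mean-one martingale
$\Mart=\sum_{K\ge2}2^{1-K}\Mart_K$ satisfies
\begin{equation}
  \boxed{\ \Rev(G_n)\le Cn^{-1/2}\,\Mart(n).\ }
  \label{eq:Rmart}
\end{equation}
\end{theorem}

\subsection{Martingale lemma}

Fix in advance a label in $[K]$ for each node $1,2,\dots$, and follow the
block statistics one edge at a time. For a symmetric $K\times K$ matrix $\psi$
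with positive entries, define
\begin{equation}
  I_\kappa(\psi)=\int_{x>0}\ee^{-x^\top\psi x/2}\prod_rx_r^{\kappa_r-1}dx_r,
  \qquad
  W_\psi=\frac{I_\kappa(\psi)}{I_\kappa(1)}\prod_{r\le s}\psi_{rs}^{\,e_{rs}} .
  \label{eq:W}
\end{equation}
Here $1$ is the matrix of ones. Blocks with $\kappa_r=0$ are omitted from the
integral, and the empty integral equals one. The form of $I_\kappa$ is
suggested by the random-pairing description of the model~\cite{br2004}, with
$x_r$ the length of line occupied by block $r$. The proof does not need that
description.

\begin{lemma}
\label{lem:mart}
Under BA growth, $W_\psi$ is a martingale of mean one, for every fixed
labeling and every $\psi$.
\end{lemma}

\noindent\emph{Proof.}
After $j$ edges we have $\sum_r\kappa_r=2j$, and the Dirichlet integral gives
\begin{equation}
  I_\kappa(1)=\frac{\prod_r\Gamma(\kappa_r)}{\Gamma(2j)}
  \int_0^\infty y^{2j-1}\ee^{-y^2/2}dy
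  =\frac{\prod_r\Gamma(\kappa_r)}{(2j-1)!!}.
  \label{eq:I1}
\end{equation}
The last expression also holds for $j=0$, with $(-1)!!=1$. The next edge starts
in a known block $s$. It ends in block $r$ with probability
$p_r=(\kappa_r+\mathbf 1[r=s])/(2j+1)$. Let $\kappa^{(r)}$ be the resulting
vector of degree sums, and put $\bar\kappa_s=\max(\kappa_s,1)$. Whenever
$p_r>0$, Eq.~\eqref{eq:I1} gives
\begin{equation}
  I_{\kappa^{(r)}}(1)=\bar\kappa_s\,p_r\,I_\kappa(1).
  \label{eq:step1}
\end{equation}
Summing over the same values of $r$,
\begin{equation}
  \sum_r\psi_{sr}I_{\kappa^{(r)}}(\psi)
  =\int x_s^{\kappa_s}\Big(-\frac{\partial}{\partial x_s}
  \ee^{-x^\top\psi x/2}\Big)\prod_{b\ne s}x_b^{\kappa_b-1}\,dx
  =\bar\kappa_sI_\kappa(\psi).
  \label{eq:step2}
\end{equation}
The last equality is integration by parts if $\kappa_s>0$. If $\kappa_s=0$, it
is the boundary term at $x_s=0$. The conditional mean of the next value of
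$W_\psi$ is therefore
\[
  \Big(\prod_{b\le b'}\psi_{bb'}^{\,e_{bb'}}\Big)
  \sum_rp_r\,\frac{\psi_{sr}I_{\kappa^{(r)}}(\psi)}
  {\bar\kappa_s\,p_r\,I_\kappa(1)}=W_\psi .
\]
Its initial value is one. $\square$

\subsection{Comparison with the evidence}

We next bound $\Rdc$ by a mixture of the $W_\psi$, in the spirit of the method
of mixtures of sequential analysis~\cite{robbins1970}. Write an affinity
matrix as
\begin{equation}
  \omega_{rs}=y_ry_s\psi_{rs},\qquad y_r=\sqrt{\omega_{rr}},\qquad\psi_{rr}=1,
  \label{eq:gauge}
\end{equation}
abbreviated $\omega=y\cdot\psi$. Let $\nu_K$ be the law of $\psi$ under the
Gamma prior, and put $\overline W(g)=\int W_\psi\,\nu_K(d\psi)$.

\begin{lemma}
\label{lem:compare}
For any multigraph and any labeling with $K\ge2$ blocks of positive degree sum,
\begin{equation}
  \Rdc(g)\le C_\alpha\sqrt M\;\overline W(g)
  \prod_{r=1}^K\Big(\frac{4\alpha K}{\kappa_r}\Big)^{1/2}.
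  \label{eq:compare}
\end{equation}
\end{lemma}

\noindent\emph{Proof.}
Write $d\omega/\omega$ for the product of logarithmic differentials, and
likewise for $y$ and the off-diagonal entries of $\psi$. The prior is
$F(\omega)\,d\omega/\omega$ with
$F(\omega)=\prod_{r\le s}\omega_{rs}f(\omega_{rs})$. Under
Eq.~\eqref{eq:gauge}, $d\omega/\omega=2^K(dy/y)(d\psi/\psi)$. Hence
\[
  \nu_K(d\psi)=N(\psi)\frac{d\psi}\psi,\qquad
  N(\psi)=2^K\int F(y\cdot\psi)\frac{dy}y .
\]
We first show that, with $\beta=\alpha(K+1)/2$,
\begin{equation}
  \max_yF(y\cdot\psi)\le(\beta/2\pi)^{K/2}N(\psi).
  \label{eq:sup}
\end{equation}
Up to a constant, $\ln F=\alpha\sum_{r\le s}(\ln\omega_{rs}-\omega_{rs})$.
Every term is bounded above, and the diagonal term $r$ tends to $-\infty$ as
$y_r\to0$ or $\infty$. The maximum is therefore attained, at a matrix
$\omega^*$ for which stationarity reads
\[
  2\omega^*_{rr}+\sum_{s\ne r}\omega^*_{rs}=K+1\qquad(r=1,\dots,K).
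\]
Let $\phi(v)=\ee^v-1-v$. Multiplying each $y_r$ by $\ee^{v_r/2}$ lowers $\ln F$
from its maximum by
\[
  \alpha\sum_{r\le s}\omega^*_{rs}\,\phi\Big(\frac{v_r+v_s}2\Big)
  \le\beta\sum_r\phi(v_r),
\]
by convexity and stationarity. It follows that
$N(\psi)\ge F(\omega^*)\big(\int\ee^{-\beta\phi(v)}dv\big)^K$. The integral
equals $\ee^\beta\beta^{-\beta}\Gamma(\beta)\ge\sqrt{2\pi/\beta}$, which proves
Eq.~\eqref{eq:sup}.

Now put $\theta_r=\kappa_r/\sqrt{2M}$, so that
$\sum_{r\le s}\omega_{rs}\Om_{rs}=\theta^\top\omega\theta/2$. Note also that
$\prod\omega_{rs}^{e_{rs}}=\prod\psi_{rs}^{e_{rs}}\prod y_r^{\kappa_r}$. In the
numerator of Eq.~\eqref{eq:dc}, change variables to $(y,\psi)$, bound $F$ by
Eq.~\eqref{eq:sup}, and substitute $x_r=y_r\theta_r$. The integral over $y$
becomes $I_\kappa(\psi)\prod\theta_r^{-\kappa_r}$, and thus
\begin{equation}
  \prod_{r\le s}Z(e_{rs},\Om_{rs})\le
  2^K\Big(\frac\beta{2\pi}\Big)^{K/2}\overline W(g)\;
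  I_\kappa(1)\prod_r\theta_r^{-\kappa_r}.
\end{equation}
Equation~\eqref{eq:I1}, Stirling's upper bound, and $(2M-1)!!\ge(2M/\ee)^M$
give
\begin{equation}
  I_\kappa(1)\prod_r\theta_r^{-\kappa_r}
  =\frac{(2M)^M}{(2M-1)!!}\prod_r\frac{\Gamma(\kappa_r)}{\kappa_r^{\kappa_r}}
  \le\ee^{-M}\prod_r\ee^{1/12}\sqrt{\frac{2\pi}{\kappa_r}} .
  \label{eq:stirling}
\end{equation}
Finally, $4\beta\ee^{1/6}\le4\alpha K$ for $K\ge2$, and Stirling's formula
gives $Z(M,M)\ge c_\alpha\ee^{-M}/\sqrt M$. $\square$

\subsection{The sum over partitions}

We can now prove Theorem~\ref{thm:ba}. Since $\kappa_r\ge mn_r$,
Eq.~\eqref{eq:compare} supplies a factor $n_r^{-1/2}$ for each block. These
factors convert $P_K$ into the Dirichlet$(\frac12,\dots,\frac12)$ label
distribution
\begin{equation}
  Q_K(g)=\frac{\Gamma(K/2)}{\pi^{K/2}\,\Gamma(n+K/2)}
  \prod_r\Gamma(n_r+\tfrac12),\qquad g\in[K]^n,
\end{equation}
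which allows empty blocks. Indeed, log-convexity of $\Gamma$ gives
$k!/\sqrt k\le\sqrt{3/2}\,\Gamma(k+\frac12)$ for $k\ge1$. For $2\le K\le n$ we
also have
\[
  \frac{\Gamma(n+K/2)}{n!}\le(2n)^{K/2-1},\quad
  \binom{n-1}{K-1}\ge\Big(\frac nK\Big)^{K-1},\quad
  \frac1{\Gamma(K/2)}\le\frac K2\Big(\frac{2\ee}K\Big)^{K/2}.
\]
Multiplying these bounds and using $6\pi\ee<52$, we find for every labeling
with nonempty blocks
\begin{equation}
  P_K(g)\prod_rn_r^{-1/2}\le\Big(\frac{52K}n\Big)^{K/2}Q_K(g).
  \label{eq:PQ}
\end{equation}

The distribution $Q_K$ is the law of the first $n$ terms of one infinite
exchangeable sequence. Therefore
\[
  \Mart_K(n)=\sum_{g\in[K]^n}Q_K(g)\,\overline W(g)
\]
is an average of the martingales of Lemma~\ref{lem:mart}, observed after $mn$
edges, with a mixing measure that does not depend on $n$. It is a martingale of
mean one. Equations~\eqref{eq:compare} and~\eqref{eq:PQ} give
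Eq.~\eqref{eq:RK}.

For Eq.~\eqref{eq:Rmart} it suffices to check that
\[
  w_K\sqrt M\,(208\alpha K^2/M)^{K/2}\le C\,2^{-K}M^{-1/2}.
\]
This is clear for $K=2$. If $K\le\sqrt{M/\alpha}/60$, the base of the power is
below $1/16$, and the left side is at most $CK^24^{-K}M^{-1/2}$. If instead
$w_K\le A^K/K!\le(A\ee/K)^K$, the left side is at most $\sqrt M(A'/M)^{K/2}$
for a constant $A'$. This suffices when $M\ge4A'$, and only finitely many pairs
$K\le n$ remain. $\square$

\section{Percolation and the old core}
\label{sec:perc}

For $\gamma$ just above $3$, the age cut does not pay for its labels. The
dense core can nevertheless be detected once we sum over partitions. We place
it in a larger block, most of which consists of randomly chosen percolation
clusters. The entropy of that choice repays the label cost of the clusters,
while the cycles of the core give a net gain.

Declare each edge of $G_n$ open independently with probability
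$\lambda\in(0,1)$. Write $\Prob_\lambda$ and $\E_\lambda$ for this randomness,
with the graph fixed. Summing over the open clusters $D$, define the
degree-weighted susceptibility $\chi_\lambda$ by
\begin{equation}
  \Sq=\sum_D\kappa(D)^2,\qquad\chi_\lambda(G_n)=\frac{\E_\lambda\Sq}M .
\end{equation}
Throughout, $\rho=(\lambda/\ee)^2$.

\begin{theorem}
\label{thm:perc}
Let $m\ge2$ and $0<\lambda<1$. There is $C=C(m,\lambda,\alpha)$ such that every
growing network with $m$ edges per node satisfies, for all $n\ge2$,
\begin{equation}
  \boxed{\ \ln\Rev_2(G_n)\ge n\,\ee^{-12\chi_\lambda(G_n)/\rho^2}-C\ln n.\ }
  \label{eq:perc}
\end{equation}
\end{theorem}

If $\chi_\lambda(G_n)\le\chi$ for all $n$, it follows that
$\rk\le\max\{N_0,\lceil\ee^{24\chi/\rho^2}\rceil\}$, where $N_0$ depends only
on $q$, $m$, $\lambda$, and the priors. Conversely, along any sequence of sizes
at which the network is not split,
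$\chi_\lambda(G_n)\ge(\rho^2/12-o(1))\ln n$ for every fixed $\lambda$.

\subsection{Core lemma}

Let $V_t$ be the degree sum of the union of the clusters that meet $[t]$.

\begin{lemma}
\label{lem:core}
Let $m\ge2$ and $1\le t\le n$. If
$\Prob_\lambda(V_t^2+\Sq\le\rho^2Mt)\ge\frac12$, then
$\ln\Rev_2\ge t-C\ln n$, with $C=C(m,\lambda,\alpha)$.
\end{lemma}

\noindent\emph{Proof.}
Put $\rho_1=\rho$ and $\rho_2=1-\rho$, and choose the assortative affinities
\begin{equation}
  \omega_{rs}=1-\lambda+\lambda\,\frac{\mathbf 1[r=s]}{\rho_r}.
\end{equation}
With $\Delta=\kappa_1-2\rho M$, a direct calculation gives
\[
  \sum_{r\le s}(\omega_{rs}-1)\Om_{rs}
  =\frac{\lambda\Delta^2}{4M\rho(1-\rho)}\le\frac{\Delta^2}{2\rho M}.
\]
Call $g\in\{1,2\}^n$ \emph{good} if $\Delta^2\le2\rho^2Mt$. For a good
labeling the last display is at most $t$. Moreover $|\Delta|\le\rho M$, because
$t\le M/2$, so both blocks are nonempty. A binomial probability is at most
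one, so $P_2(g)\ge n^{-1}\prod_v\rho_{g_v}$. By Eq.~\eqref{eq:lower},
\begin{equation}
  \Rev_2\ge c\,n^{-4}\ee^{-t}\sum_{g\ \rm good}\ \prod_v\rho_{g_v}
  \prod_{\text{edges }uv}\omega_{g_ug_v}.
  \label{eq:potts}
\end{equation}

Expand the product over edges as in the Fortuin--Kasteleyn
representation~\cite{fk1972}, calling an edge open when its $\lambda$ term is
chosen. The sum in Eq.~\eqref{eq:potts} becomes
\begin{equation}
  \E_\lambda\sum_{\substack{g\ \text{good, constant}\\ \text{on clusters}}}
  \ \prod_D\rho_{g(D)}^{\,|D|-o(D)},
  \label{eq:fk}
\end{equation}
where $o(D)$ counts the open edges in $D$. Let $U$ be the union of the
clusters meeting $[t]$. Keep only the terms in which all $mt$ edges of $G_t$
are open and all of $U$ has label $1$. Each node of $U\setminus[t]$ is joined
to $[t]$ by an open path, so $o(U)\ge mt+|U|-t$. The clusters in $U$ therefore
contribute a factor of at least $\rho^{-(m-1)t}$. Every other cluster has
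$o(D)\ge|D|-1$ and contributes at least $\rho_{g(D)}$.

Neither $U$ nor the other clusters depend on the states of the edges of $G_t$.
Hence expression~\eqref{eq:fk} is at least
\begin{equation}
  \lambda^{mt}\rho^{-(m-1)t}\;\Prob(g\text{ is good}),
  \label{eq:gain}
\end{equation}
where $g$ is now drawn as follows. Percolate without conditioning, give $U$
the label $1$, and give each other cluster the label $1$ independently with
probability $\rho$. For this labeling,
\[
  \Delta=(1-\rho)V_t+\sum_{D\not\subset U}
  \big(\mathbf 1[g(D)=1]-\rho\big)\kappa(D).
\]
Given the percolation, the mean of $\Delta^2$ is at most $V_t^2+\Sq$. The
hypothesis and Markov's inequality show that $g$ is good with probability at
least $1/4$. Finally,
$\lambda^m\rho^{-(m-1)}=\ee^{2(m-1)}\lambda^{2-m}\ge\ee^2$ for $m\ge2$. Thus
expression~\eqref{eq:gain} is at least $\ee^{2t}/4$, and
Eq.~\eqref{eq:potts} gives the claim. $\square$

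\subsection{Choice of the scale}

Growth provides a core at every scale $t$, and Theorem~\ref{thm:perc} needs
only one of them to satisfy the lemma. At most $t$ clusters meet $[t]$, so
$V_t$ is at most the sum of the $t$ largest values of $\kappa(D)$. Hardy's
inequality~\cite{hlp} states that
$\sum_t[(x_1+\dots+x_t)/t]^2\le4\sum_tx_t^2$. Together with
$\sum t^{-2}<2$, it gives
\begin{equation}
  \sum_{t=1}^n\frac{\E_\lambda(V_t^2+\Sq)}{t^2}\le6\chi_\lambda M .
  \label{eq:hardy}
\end{equation}
Let $t_0=\lfloor n\ee^{-12\chi_\lambda/\rho^2}\rfloor$. If $t_0=0$,
Eq.~\eqref{eq:perc} follows from $\ln\Rev_2\ge-C\ln n$. Otherwise, suppose that
$\E_\lambda(V_t^2+\Sq)>\rho^2Mt/2$ for all $t_0\le t\le n$. The left side of
Eq.~\eqref{eq:hardy} would then exceed
$\frac12\rho^2M\ln(n/t_0)\ge6\chi_\lambda M$, a contradiction. So the reverse
inequality holds for some $t\ge t_0$. By Markov's inequality
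Lemma~\ref{lem:core} applies to this $t$, which proves
Theorem~\ref{thm:perc}. $\square$

\subsection{The susceptibility of preferential attachment}

Preferential attachment has a positive percolation threshold for
$\delta>0$~\cite{hhr}. We need a second-moment version of this fact. We derive
it by the path counting of Refs.~\cite{br2003,dhh2010}.

\begin{lemma}
\label{lem:susc}
For $\delta>0$ there are $\lambda\in(0,1)$ and $B<\infty$ such that
$\E\,\E_\lambda\Sq\le Bn$ for all $n$.
\end{lemma}

\noindent\emph{Proof.}
Prescribe targets $i_k\le j_k$ for distinct edges $j_1,\dots,j_\ell$. Let $d_i$
be the number of them with target $i$, and write
$x^{(d)}=x(x+1)\cdots(x+d-1)$. During growth, let $x_i$ be the weight of
subnode $i$ and $d_i'$ the number of its prescribed edges still to come. Let
$\Phi$ be the product of $x_i^{(d_i')}$ over the subnodes already born, times
the indicator that all prescriptions so far have been met.

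The birth of $i$ multiplies $\Phi$ by $(1+\eta)^{(d_i)}$. A prescribed edge $j$
multiplies its conditional mean by $1/\Lambda_j$, because
$x\,(x+1)^{(d-1)}=x^{(d)}$. Any other edge $j$ multiplies it by
$1+b_j/\Lambda_j$, where $b_j=\#\{k:i_k\le j<j_k\}$, because
$(x+1)^{(d)}=(1+d/x)\,x^{(d)}$. At the end $\Phi$ is the indicator of the
prescribed event. Use $1+b/\Lambda_j\le(1+1/\Lambda_j)^b$ and
Eq.~\eqref{eq:a}. If all $d_i\le4$, the probability of the event is at most
\begin{equation}
  \prod_{k=1}^\ell\Bigg[\frac{4+\eta}{\Lambda_{j_k}}
  \prod_{j=i_k}^{j_k-1}\frac j{j-a}\Bigg]
  \le\prod_{k=1}^\ell C\,i_k^{-a}j_k^{\,a-1}.
  \label{eq:paths}
\end{equation}

The quantity $\Sq$ counts ordered pairs of edge ends that lie in one cluster.
It is at most four times the number of ordered pairs of edges having ends in a
common cluster. If the two edges are distinct, a shortest open path between
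them uses neither of them. Together with them it forms a walk along
$\ell\ge2$ distinct edges. The $\ell-2$ middle edges are open, and each node
meets at most four edges of the walk.

Given the nodes of the walk, each step can be realized by at most $m^2$ pairs
of subnodes. A subnode of node $v$ has index at least $v$. Define the symmetric
$n\times n$ matrix $T_{uv}=\min(u,v)^{-a}\max(u,v)^{a-1}$.
Equation~\eqref{eq:paths} then gives
\begin{equation}
  \E\,\E_\lambda\Sq\le4M+4\sum_{\ell\ge2}\lambda^{\ell-2}(Cm^2)^\ell
  \sum_{u,v}(T^\ell)_{uv}.
  \label{eq:series}
\end{equation}
Since $a<1/2$, comparison of sums with integrals shows that
\[
  \sum_vT_{uv}v^{-1/2}
  =u^{a-1}\sum_{v\le u}v^{-a-1/2}+u^{-a}\sum_{v>u}v^{a-3/2}
  \le\frac{4\,u^{-1/2}}{1-2a}.
\]
By the Schur test, $\|T\|\le4/(1-2a)$. The last sum in Eq.~\eqref{eq:series}
is at most $n\|T\|^\ell$, so the series is $O(n)$ for small $\lambda$.
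$\square$

\section{The Ramsey community number}
\label{sec:rk}

We can now determine when $\rk$ is finite (Table~\ref{tab:phases}).

\begin{theorem}
\label{thm:main}
Consider the preferential attachment model of Sec.~\ref{sec:model} with
$m\ge2$ and $\delta>-m$, under the detection rule of Sec.~\ref{sec:evidence}.
\begin{enumerate}
\item[(a)] If $\delta\ne0$, there is $c>0$ such that
$\Prob(\ln\Rev\ge cn)\to1$.
\item[(b)] If $\delta=0$, then $\Rev\to0$ almost surely, and for every $N\ge2$,
\begin{equation}
  \Prob\big(G_n\text{ is split for some }n\ge N\big)
  \le\frac{C}{\sqrt N}\,\frac{1-q}q .
  \label{eq:ever}
\end{equation}
\end{enumerate}
Hence, for all $q,\xi\in(0,1)$, $\rk$ is infinite if and only if $\gamma=3$.
\end{theorem}

\noindent\emph{Proof.}
For (b) we use Eq.~\eqref{eq:Rmart}. A nonnegative martingale of mean one
satisfies $\Prob(\sup_n\Mart(n)\ge x)\le1/x$. In particular it is almost surely
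bounded, so $\Rev\to0$. A split requires $\Rev\ge q/(1-q)$, which gives
Eq.~\eqref{eq:ever}.

For (a) it is enough to bound $\Rev_2$, since $\Rev\ge c\Rev_2/n$. If
$\delta<0$, then $a>1/2$, and Eq.~\eqref{eq:share} gives
$p(\varepsilon)^2\ge\varepsilon^{2-2a}/4$. For a small fixed $\varepsilon$, the
right side of Eq.~\eqref{eq:sparse} for the age cut converges in probability
to a positive number.

If $\delta>0$, take $\lambda$ from Lemma~\ref{lem:susc}. Then
$\chi_\lambda(G_n)$ is bounded in probability, and Theorem~\ref{thm:perc}
already gives $\rk<\infty$. To obtain a fixed slope $c$, let $Y_L$ be the
degree sum of all clusters with $\kappa(D)>L$. With $k_v$ the degree and $D_v$
the cluster of node $v$,
\[
  \E_\lambda Y_L=2M-\sum_vk_v\,\Prob_\lambda\big(\kappa(D_v)\le L\big).
\]
The summand is at most $L$ and depends only on the ball of radius $L+1$ around
$v$. By local convergence, $\E_\lambda Y_L/n$ tends in probability to a
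constant $\mu_L$, which is nonincreasing in $L$. Since
$\sum_{L\ge0}Y_L=\Sq$, Lemma~\ref{lem:susc} and Fatou's lemma give
$\sum_L\mu_L\le B$. Consequently $L\mu_L\to0$.

Fix $L\ge1$ with $\mu_L<\rho^2/(32L)$. Put $\varepsilon=\rho^2/(16L^2)$ and
$t=\lfloor\varepsilon n\rfloor$. With probability tending to one, the graph
satisfies $\E_\lambda Y_L\le\rho^2n/(32L)$ and $\E_\lambda\Sq\le n^{3/2}$. For
such a graph, Markov's inequality shows that with $\Prob_\lambda$-probability
at least $1/2$ both $\Sq\le4n^{3/2}$ and
\[
  V_t\le tL+Y_L\le\frac{3\rho^2n}{16L}=\tfrac34\,\rho\sqrt\varepsilon\,n .
\]
For large $n$ these imply $V_t^2+\Sq\le\rho^2Mt$. Lemma~\ref{lem:core} gives
$\ln\Rev_2\ge\varepsilon n-O(\ln n)$. $\square$

\begin{table}[tb]
  \centering
  \caption{Preferential attachment with $m\ge2$, where
  $\gamma_m=3+2/(m-1)$. The lower bounds hold with high probability and the
  upper bound almost surely. In the first and last rows one partition suffices,
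  by Eqs.~\eqref{eq:share}, \eqref{eq:sparse}, and~\eqref{eq:dense}.}
  \label{tab:phases}
  \begin{tabular}{llll}
    \toprule
    exponent & evidence & $\rk$ & source of the bound\\
    \midrule
    $2<\gamma<3$ & $\ln\Rev\ge cn$ & finite & sparse old block\\
    $\gamma=3$ & $\Rev=O(n^{-1/2})$ & $\infty$ & martingale\\
    $3<\gamma\le\gamma_m$ & $\ln\Rev\ge cn$ & finite & old core and clusters\\
    $\gamma>\gamma_m$ & $\ln\Rev\ge cn$ & finite & dense old block\\
    \bottomrule
  \end{tabular}
\end{table}

\medskip
Equation~\eqref{eq:ever} also covers the first-crossing definition of $\rk$ in
Ref.~\cite{vazquezrg}: when $q$ is close to one, most BA histories are never
split at any size. Part (b) remains true if the sum over labelings is replaced
by its largest term.

The linear evidence in part (a) is not an effect of the degree sequence.
Rewire the graph by a uniform pairing of its edge ends. A fixed bipartition
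then has counts $e_{rs}$ with probability
\[
  \frac{\kappa_1!\,\kappa_2!}
  {(2M-1)!!\;2^{e_{11}+e_{22}}\,e_{11}!\,e_{22}!\,e_{12}!}
  =\kappa_1\kappa_2\,I_\kappa(1)\prod_r\theta_r^{-\kappa_r}
  \prod_{r\le s}\frac{\Om_{rs}^{\,e_{rs}}}{e_{rs}!}.
\]
Since $\sum_e\Om^eZ(e,\Om)/e!=1$, Eq.~\eqref{eq:stirling} gives
$\E\Rev_2\le CM^{3/2}$. After rewiring, $\ln\Rev_2$ is therefore $O(\ln n)$
with high probability.

\section{Conclusions}
\label{sec:conclusions}

Under the degree-corrected Bayesian rule, communities do not need a local
growth mechanism. A network that adds at least two edges with each node
contains its earlier stages as subgraphs with many cycles. It can hide them
from the block model only if its degrees lie in the window of
Theorem~\ref{thm:window} and its susceptibility diverges. Within linear
preferential attachment exactly one model succeeds, and it is the BA model.
The example that suggested the necessity of locality is the only exception in
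its own family.

Two points limit the interpretation. A community here is a block in the sense
of the detection rule. The affinities used for $\gamma>3$ are assortative, but
the block found for $\gamma<3$ has fewer internal edges than expected. Also,
the simulations of Ref.~\cite{vazquez2025} minimize a different description
length by heuristic search, and our theorems do not describe the output of
that program. The slopes we obtain become very small near $\gamma=3$, so they
make no prediction at the sizes simulated there.

Three problems remain open. One is the rate at which $\rk$ diverges as
$\gamma\to3$. Another is whether a single partition can beat the null for
$3<\gamma\le3+2/(m-1)$, where our proof uses the sum over partitions. The last
is whether some other growth rule can remain unsplit with an exponent in that
range.

\begin{thebibliography}{99}

\bibitem{holland1983} P.~W. Holland, K.~B. Laskey, S.~Leinhardt, Stochastic
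blockmodels: First steps, Social Networks 5 (1983) 109.

\bibitem{karrer2011} B.~Karrer, M.~E.~J. Newman, Stochastic blockmodels and
community structure in networks, Phys. Rev. E 83 (2011) 016107.

\bibitem{peixoto2017} T.~P. Peixoto, Nonparametric Bayesian inference of the
microcanonical stochastic block model, Phys. Rev. E 95 (2017) 012317.

\bibitem{vazquez2025} A.~Vazquez, Emergence of network communities driven by
local rules, Phys. Rev. E 111 (2025) 064314.

\bibitem{vazquezring} A.~Vazquez, The ring wants to be broken,
arXiv:2607.01967.

\bibitem{vazquezweb} A.~Vazquez, Community structure of the pseudofractal web,
arXiv:2607.03010.

\bibitem{vazquezrg} A.~Vazquez, The Ramsey community number as a
renormalization-group crossing, arXiv:2607.05954.

\bibitem{vazquezbook} A.~Vazquez, Local network growth: How simple rules drive
network complexity, arXiv:2608.01853.

\bibitem{ba1999} A.-L. Barab\'asi, R.~Albert, Emergence of scaling in random
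networks, Science 286 (1999) 509.

\bibitem{dms2000} S.~N. Dorogovtsev, J.~F.~F. Mendes, A.~N. Samukhin, Structure
of growing networks with preferential linking, Phys. Rev. Lett. 85 (2000) 4633.

\bibitem{opr2017} L.~Ostroumova Prokhorenkova, P.~Pra{\l}at, A.~Raigorodskii,
Modularity of complex networks models, arXiv:1701.03141.

\bibitem{rs2025} K.~Rybarczyk, M.~Sulkowska, Modularity of preferential
attachment graphs, arXiv:2501.06771.

\bibitem{mrss2026} C.~McDiarmid, K.~Rybarczyk, F.~Skerman, M.~Sulkowska, Note
on edge expansion and modularity in preferential attachment graphs,
arXiv:2601.05953.

\bibitem{callaway2001} D.~S. Callaway, J.~E. Hopcroft, J.~M. Kleinberg,
M.~E.~J. Newman, S.~H. Strogatz, Are randomly grown graphs really random?,
Phys. Rev. E 64 (2001) 041902.

\bibitem{medo2019} M.~Medo, A.~Zeng, Y.-C. Zhang, M.~S. Mariani, Optimal
timescale for community detection in growing networks, arXiv:1809.04943.

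\bibitem{br2004} B.~Bollob\'as, O.~Riordan, The diameter of a scale-free random
graph, Combinatorica 24 (2004) 5.

\bibitem{hofstad2017} R.~van der Hofstad, Random Graphs and Complex Networks,
Vol.~1, Cambridge University Press, 2017, Ch.~8.

\bibitem{ghhr} A.~Garavaglia, R.~S. Hazra, R.~van der Hofstad, R.~Ray,
Universality of the local limit of preferential attachment models,
arXiv:2212.05551.

\bibitem{peixoto2013} T.~P. Peixoto, Parsimonious module inference in large
networks, Phys. Rev. Lett. 110 (2013) 148701.

\bibitem{robbins1970} H.~Robbins, Statistical methods related to the law of the
iterated logarithm, Ann. Math. Statist. 41 (1970) 1397.

\bibitem{fk1972} C.~M. Fortuin, P.~W. Kasteleyn, On the random-cluster model I,
Physica 57 (1972) 536.

\bibitem{hlp} G.~H. Hardy, J.~E. Littlewood, G.~P\'olya, Inequalities, 2nd ed.,
Cambridge University Press, 1952, Theorem~326.

\bibitem{hhr} R.~S. Hazra, R.~van der Hofstad, R.~Ray, Percolation on
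preferential attachment models, arXiv:2312.14085.

\bibitem{br2003} B.~Bollob\'as, O.~Riordan, Mathematical results on scale-free
random graphs, in: Handbook of Graphs and Networks, Wiley-VCH, 2003, p.~1.

\bibitem{dhh2010} S.~Dommers, R.~van der Hofstad, G.~Hooghiemstra, Diameters in
preferential attachment models, J. Stat. Phys. 139 (2010) 72.

\end{thebibliography}

\end{document}
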